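# Finite-sample calibration of the boundary-avoiding gamma prior for a single hierarchical variance parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chung, Rabe-Hesketh, Gelman, Liu and Dorie proposed the prior $p(\sigma_\theta)\propto\sigma_\theta$ to keep estimates of a group-level standard deviation away from zero. We show that its posterior distribution carries a finite-sample frequentist guarantee. Consider a normal linear mixed model with one group-level variance and at least three between-group degrees of freedom. Upper posterior limits then have at least their nominal coverage, at every parameter value and however unbalanced the design. The guarantee applies to $\sigma_\theta$ when the residual variance is known. It applies to the intraclass correlation when the residual variance is unknown, has a log-uniform prior, and has at least one degree of freedom. For known residual variance we prove a converse: a prior density of at most polynomial growth has the guarantee in all designs if and only if $p(\sigma_\theta)/\sigma_\theta$ is nondecreasing. Among these priors, the proposed default gives the smallest limits for every dataset. A companion prior gives valid lower limits. With known residual variance, the resulting interval is asymptotically efficient whenever the relative standard error tends to zero. The proofs rest on a general inequality for models whose parameter can be shifted by adding noise to the data.

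**Keywords:** Coverage, Hierarchical Linear Model, Probability Matching, Variance Estimation, Weakly Informative Prior

# 1 Introduction

With few groups, the data say little about a group-level variance, and inference depends on the prior or penalty. Underestimation is the more damaging error, because it produces too much shrinkage and standard errors that are too small. Chung et al. (2012) therefore recommend a gamma prior on the standard deviation $\sigma_\theta$, with default shape 2 and rate tending to zero. They support it with a quadratic approximation, asymptotics and simulations. They regard it as a device for modal estimation and see no general reason to keep it for full Bayesian inference, where uniform and half-Cauchy priors are customary (Gelman, 2006).

This leaves a basic question open. Which priors can be trusted not to understate the variance, whatever its true value and whatever the design? We answer the question for a single variance parameter, and the answer singles out their default.

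Earlier coverage results for posterior limits mainly use large samples or special structure. Probability matching gives asymptotic expansions at interior parameter values (Welch and Peers, 1963; Datta and Mukerjee, 2004). Exact matching comes from group invariance (Lindley, 1958; Severini et al., 2002). Finite-sample inequalities are known for a binomial count (Thatcher, 1964), a Poisson count with background (Zech, 1989), the balanced one-way model (Zhang and Woodroofe, 2002), and other restricted problems with a scalar pivot (Marchand and Strawderman, 2006). Müller and Norets (2016) obtain coverage from priors tailored to the problem and the level. The default of Chung et al. is uniform in $\sigma_\theta^2$, and Morris and Tang (2011) study the frequency properties of that prior for random effects. We know of no earlier finite-sample coverage theorem for its posterior limits on the variance in unbalanced designs.

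Exact non-Bayesian intervals do exist. They invert a quadratic pivot (Wald, 1940; Harville and Fenech, 1985; Viechtbauer, 2007) or a simulated likelihood ratio test (Crainiceanu and Ruppert, 2004). The pivot intervals can exclude every positive variance, which is the boundary problem in another form, and they lose efficiency under imbalance. Recent score intervals allow several variance parameters, with asymptotic guarantees (Shedden and Ekvall, 2026).

## 1.1 Outline of the approach

Adding independent simulated group effects to the data raises $\sigma_\theta^2$ by a chosen amount, and doing so requires no knowledge of $\sigma_\theta^2$. Added noise cannot improve a Bayes test. Under a prior that is flat in $\sigma_\theta^2$, the infinitesimal form of this fact is a frequentist coverage inequality at a single parameter value.

Section 1.2 treats a simple model, and Section 2 defines the limits. Section 3 gives the coverage theorem, the characterization of priors, lower limits and efficiency. Section 4 gives applications, and Section 5 discusses the scope. Proofs not given in the text are in the Supporting Information.

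## 1.2 Calibration problem for a simple model

Let $y_j\sim N(0,1+\sigma_\theta^2)$ independently for $j=1,\dots,J$, with $J\ge3$. Put $S=\sum y_j^2$ and let $H_m$ be the $\chi^2_m$ distribution function. Under $p(\sigma_\theta)\propto\sigma_\theta$, the posterior probability that $\sigma_\theta^2$ exceeds $t$ is

$$
\frac{H_{J-2}\{S/(1+t)\}}{H_{J-2}(S)}\ \ge\ H_J\{S/(1+t)\}.
$$

When $t$ is the true variance, the right side is uniformly distributed. Upper posterior limits are therefore conservative.

This argument fails once the sampling variances differ. There is then no scalar sufficient statistic, and the likelihood can have several modes. We will see that the conclusion still holds.

# 2 Posterior limits for the group-level variance

## 2.1 A brief review of the restricted likelihood

Consider

$$
y=X\beta+Z\theta+\epsilon,\qquad \theta\sim N(0,\sigma_\theta^2I),\quad \epsilon\sim N(0,\sigma_\epsilon^2I), \tag{1}
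$$

where $\theta$ and $\epsilon$ are independent, $\sigma_\epsilon>0$, and $X$ and $Z$ are arbitrary known matrices. This includes the varying-intercept model with any group sizes and covariates. It also includes meta-analysis and the Fay–Herriot model: divide each row by its known standard error, so that $\sigma_\epsilon=1$.

Let the $n$ columns of $C$ be an orthonormal basis for the orthogonal complement of the columns of $X$. Put

$$
w=C^Ty,\qquad K=C^TZZ^TC,\qquad \tau=\sigma_\theta^2/\sigma_\epsilon^2 .
$$

Then $w\sim N\{0,\sigma_\epsilon^2(I+\tau K)\}$. A uniform prior on $\beta$ leads to the likelihood of $w$, which is the restricted likelihood (Harville, 1974).

We call $r=\operatorname{rank}K$ the between-group degrees of freedom and $n-r$ the residual degrees of freedom. The positive eigenvalues of $K$ are $k_1\ge\dots\ge k_r$. A limit for $\tau$ gives a limit for the intraclass correlation $\tau/(1+\tau)$, and for $\sigma_\theta$ when $\sigma_\epsilon$ is known.

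## 2.2 Gamma prior and its upper limit

The gamma$(\alpha,\lambda)$ prior is $p(\sigma_\theta)\propto\sigma_\theta^{\alpha-1}e^{-\lambda\sigma_\theta}$. The *default prior* has $\alpha=2$ and $\lambda=0$. When $\sigma_\epsilon$ is unknown, we combine it with $p(\sigma_\epsilon)\propto1/\sigma_\epsilon$. (Chung et al. use a uniform prior on $\sigma_\epsilon$.)

Write $S_\tau=w^T(I+\tau K)^{-1}w$. The default posterior density of $\tau>0$ is proportional to

$$
m(\tau)=|I+\tau K|^{-1/2}\times
\begin{cases}
\exp\{-S_\tau/(2\sigma_\epsilon^2)\}, & \sigma_\epsilon\text{ known},\\
S_\tau^{-(n-2)/2}, & \sigma_\epsilon\text{ unknown}.
\end{cases} \tag{2}
$$

For $0<\gamma<1$, define the upper limit $U_\gamma$ by

$$
\int_{U_\gamma}^\infty m(\tau)\,d\tau=\gamma\int_0^\infty m(\tau)\,d\tau. \tag{3}
$$

It is always positive, and it requires only one-dimensional integration.

## 2.3 Desired property of a weakly informative prior

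For a general prior density, the upper limit is the largest value whose posterior upper tail probability is at least $\gamma$. We set it to infinity if the posterior is improper. We call a prior *calibrated at level $1-\gamma$* in a given design if, at every parameter value, this limit is at least the true value with probability at least $1-\gamma$. A prior meant for routine use should be calibrated in every design.

# 3 Theoretical properties

## 3.1 Coverage in every design

**Theorem 1.** *In model (1), suppose that $r\ge3$. If $\sigma_\epsilon$ is unknown, suppose also that $n>r$. Then the default posterior is almost surely proper, and for all $\beta$, $\sigma_\epsilon$, $\tau\ge0$ and $0<\gamma<1$,*

$$
\Pr{}_\tau(U_\gamma<\tau)\ \le\ \gamma\,\Pr{}_0(U_\gamma<\tau)\ \le\ \gamma. \tag{4}
$$

*Here the subscript is the variance ratio that generates the data.*

With $\gamma=1/2$, the theorem gives a non-degenerate point estimator. The posterior median is positive, and it falls below the truth with probability at most one half.

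The first inequality in (4) says more than coverage. Excluding a value $\tau$ is at least $1/\gamma$ times as likely when there is no group-level variation as when $\tau$ is correct. A value that the design can hardly distinguish from zero is therefore hardly ever excluded.

Theorem 1 follows from a result that does not involve normality. For a Markov kernel $T$, let $FT$ denote the law obtained by applying $T$ to a draw from $F$.

**Theorem 2.** *Let $(F_t)_{t\ge0}$ and $(G_t)_{t\ge0}$ be probability measures that have, for $t>0$, jointly measurable densities $f_t$ and $g_t$ with respect to a $\sigma$-finite measure. Suppose that $F_t\to F_0$ in total variation as $t\downarrow0$. Suppose also that for each $h>0$ there is a Markov kernel $T_h$ with*

$$
F_tT_h=F_{t+h},\qquad G_tT_h=G_{t+h}\qquad\text{for all }t>0.
$$

*For $\kappa\ge0$, put $\bar f_\kappa=\int_0^\infty e^{-\kappa t}f_t\,dt$ and define $\bar g_\kappa$ likewise. If $\kappa=0$, assume that $\bar g_0<\infty$ almost everywhere. Then, for every $c>0$, the set $E=\{\bar f_\kappa<c\,\bar g_\kappa\}$ satisfies*

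$$
F_0(E)\le c .
$$

*If also $G_t\to G_0$ in total variation, then $F_0(E)\le c\,G_0(E)$.*

*Proof.* First let $\kappa>0$. The finite signed measure

$$
D=\int_0^\infty e^{-\kappa t}(cG_t-F_t)\,dt
$$

has density $c\bar g_\kappa-\bar f_\kappa$, which is positive exactly on $E$. Since $0\le T_h(x,E)\le1$,

$$
DT_h(E)=\int T_h(x,E)\,D(dx)\le D(E).
$$

Because $D(E)\ge0$, it follows that

$$
0\le D(E)-e^{-\kappa h}DT_h(E)=\int_0^he^{-\kappa t}\{cG_t(E)-F_t(E)\}\,dt .
$$

Divide by $h$ and let $h\downarrow0$. This gives both claims.

For $\kappa=0$, fix $c'\in(0,c)$ and put $E_j=\{\bar f_{1/j}<c'\bar g_{1/j}\}$. By monotone convergence, up to null sets,

$$
\{\bar f_0<c'\bar g_0\}\subset\liminf E_j\subset\limsup E_j\subset E.
$$

Total variation limits of the given measures assign no mass to those null sets. The first part and Fatou's lemma give $F_0(\bar f_0<c'\bar g_0)\le c'$. Under the additional assumption they give the bound $c'G_0(E)$. Let $c'\uparrow c$. $\square$

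The analytic step is classical. It is the positivity argument behind Hopf's maximal ergodic lemma (Garsia, 1965), and it is closely related to the domination principle of potential theory (Landkof, 1972). The contribution here is to read it as a coverage statement for posterior limits.

*Proof of Theorem 1 for known $\sigma_\epsilon$.* Rescale so that $\sigma_\epsilon=1$. Take $G_t=N(0,I+tK)$ and $F_t=G_{\tau+t}$, and let $T_h$ add an independent $N(0,hK)$ vector. Since $m(t)=O(t^{-r/2})$ and $r\ge3$, the function $\bar g_0$ is finite. The ratio $\bar f_0/\bar g_0$ is the posterior probability of exceeding $\tau$. With $c=\gamma$, we therefore have $E=\{U_\gamma<\tau\}$, and Theorem 2 gives (4). $\square$

The case of unknown $\sigma_\epsilon$ is proved in Section A of the Supporting Information.

## 3.2 Characterization of calibrated priors

**Theorem 3.** *Let $\sigma_\epsilon$ be known, and fix $\gamma\in(0,1)$. Let $p(\sigma_\theta)$ be a possibly improper density that depends neither on the design nor on $\sigma_\epsilon$. Assume that $0<\int_0^\infty p(\sigma)(1+\sigma)^{-b}d\sigma<\infty$ for some $b$. The following are equivalent.*

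1. *The prior is calibrated at level $1-\gamma$ in every model (1).*
2. *It is calibrated at level $1-\gamma$ in every balanced one-way model, for every $\sigma_\epsilon$.*
3. *$p(\sigma_\theta)/\sigma_\theta$ agrees almost everywhere with a nondecreasing function.*

*If these conditions hold, the upper limit under $p$ is at least the default upper limit for every dataset.*

The default is thus the least conservative prior that is calibrated in all designs. A gamma prior is calibrated in all designs exactly when $\alpha\ge2$ and $\lambda=0$. The uniform prior on $\sigma_\theta$ fails, as does every proper density, including the half-Cauchy.

Chung et al. ask for a density that vanishes linearly at zero, so that the mode is positive without being forced far from the origin. Theorem 3 reaches the same behavior from a coverage requirement on the full posterior.

A positive rate has a cost that can be bounded explicitly.

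**Property 4.** *Let $\sigma_\epsilon$ be known. Under a gamma$(\alpha,\lambda)$ prior with $\alpha\ge2$ and $\lambda>0$, the upper limit falls below $\sigma_\theta$ with probability at most $\gamma e^{\lambda\sigma_\theta}$, in every design.*

## 3.3 Lower limits and priors that use the design

Formula (2) makes sense for all $\tau>-1/k_1$. Define $L_\gamma$ by

$$
\int_{-1/k_1}^{L_\gamma}\frac{m(\tau)}{1+k_1\tau}\,d\tau=\gamma\int_{-1/k_1}^{\infty}\frac{m(\tau)}{1+k_1\tau}\,d\tau. \tag{5}
$$

Negative values enter only the computation. We report $L_\gamma^+=\max(L_\gamma,0)$.

**Theorem 5.** *In model (1), suppose that $r\ge1$.*

*(a) If $\sigma_\epsilon$ is known, or if it is unknown and $n-r\ge3$, then $\Pr_\tau(L_\gamma>\tau)\le\gamma$ for all parameter values and all $\gamma\in(0,1)$.*

*(b) If $\sigma_\epsilon$ is known, the prior with density $1/(1+k_r\tau)$ on $\tau>0$ is calibrated at every level.*

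Under the conditions of Theorems 1 and 5(a), and for $\gamma<1/2$, the interval $[L_\gamma^+,U_\gamma]$ has coverage at least $1-2\gamma$. The distribution in (5) is stochastically smaller than the one in (3). The interval is therefore never empty, and it never reduces to $\{0\}$.

Part (b) shortens the upper limit by using the design, and it applies even with two groups and a common mean.

## 3.4 Asymptotic properties

Put

$$
\omega_j=\frac{\tau k_j}{1+\tau k_j},\qquad \nu=\sum_{j=1}^r\omega_j^2 .
$$

For known $\sigma_\epsilon$, the restricted Fisher information for $\log\tau$ is $\nu/2$. Let $\xi_1,\dots,\xi_r$ be the squared coordinates of $w$ along the corresponding eigenvectors of $K$, each divided by its true variance. The standardized score is

$$
W=(2\nu)^{-1/2}\sum_j\omega_j(\xi_j-1).
$$

**Theorem 6.** *Let $\sigma_\epsilon$ be known, fix $\gamma$, and put $z=\Phi^{-1}(1-\gamma)$. Along any sequence of designs and parameter values with $\nu\to\infty$, we have $W\to N(0,1)$ in distribution and*

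$$
\frac{U_\gamma}{\tau}=1+\sqrt{\frac2\nu}\,\{W+z+o_p(1)\},\qquad
\frac{L_\gamma}{\tau}=1+\sqrt{\frac2\nu}\,\{W-z+o_p(1)\}.
$$

Each error probability then tends to $\gamma$, and the interval agrees to first order with the efficient Wald interval. No condition on balance is needed. For comparison, the classical pivot $\sum\xi_j$ has squared correlation $(\sum\omega_j)^2/(r\nu)$ with the score. This quantity can be arbitrarily small.

# 4 Applications

## 4.1 Meta-analysis

Suppose that $y_i\sim N(\mu,s_i^2+\sigma_\theta^2)$ independently for $i=1,\dots,J$, with the $s_i$ known. Then $\tau=\sigma_\theta^2$ and $r=J-1$. Write $u_i=1/(s_i^2+\tau)$ and $\hat\mu_\tau=\sum u_iy_i/\sum u_i$. Formula (2) becomes

$$
m(\tau)\propto\Big(\prod_i u_i\Big/\sum_i u_i\Big)^{1/2}\exp\Big\{-\tfrac12\sum_i u_i(y_i-\hat\mu_\tau)^2\Big\}.
$$

Theorem 1 applies to every such meta-analysis of four or more studies, including the eight-schools model analyzed by Chung et al. They use the rate $\lambda=10^{-4}$. By Property 4, the 95% upper limit under that prior has error probability below $0.0506$ for every $\sigma_\theta\le100$.

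## 4.2 Standard errors and intervals for coefficients

Let $\psi$ be an estimable function of $\beta$ plus a linear function of $\theta$. Let $\hat\psi_\tau$ be its best linear unbiased predictor, with mean squared error $\sigma_\epsilon^2v(\tau)$. Let $I_\tau$ be the usual $1-\delta$ interval for known $\tau$. Its half-width is a normal quantile times $\sigma_\epsilon\sqrt{v(\tau)}$ if $\sigma_\epsilon$ is known, and a $t_n$ quantile times $\{v(\tau)S_\tau/n\}^{1/2}$ otherwise.

**Property 7.** *Under the conditions of Theorem 1, with probability at least $1-\gamma$ we have $v(U_\gamma)\ge v(\tau)$ simultaneously for all $\psi$. If the conditions of Theorem 5(a) also hold and $\gamma<1/2$, the union of the intervals $I_t$ over $t\in[L_\gamma^+,U_\gamma]$ covers $\psi$ with probability at least $(1-\delta)(1-2\gamma)$.*

The union construction follows Berger and Boos (1994).

## 4.3 Other error distributions and counts

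**Property 8.** *Inequality (4) holds for the upper limit under a flat prior on $\tau\ge0$ in each of the following models.*

*(a) Model (1) with $r\ge3$ and $\tau=\sigma_\theta^2$, where $\epsilon$ has any known joint density and the exact likelihood of $w$ is used.*

*(b) Finitely many independent counts $N_i\sim\operatorname{Poisson}(b_i+\tau s_i)$, with known $b_i,s_i\ge0$ and $\sum s_i>0$.*

In (a), $\epsilon$ may contain further crossed or nested effects whose covariance parameters are drawn from a proper prior independent of $\sigma_\theta$. Coverage then holds at every fixed $\sigma_\theta$, on average over those other parameters.

Part (b) is the standard model for upper limits on a signal in particle physics. For one count, the flat-prior limit is known to coincide with the conservative $\mathrm{CL}_s$ limit (Zech, 1989; Read, 2002). The first inequality in (4) extends the corresponding ratio bound to any number of channels.

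# 5 Discussion

For a single group-level variance, the prior $p(\sigma_\theta)\propto\sigma_\theta$ guards against underestimation in a precise finite-sample sense. With known residual variance, it is the least conservative of the fixed priors in Theorem 3 that do so in all designs. This gives a reason to keep a boundary-avoiding prior when passing from the mode to the full posterior.

The results have three limits.

- They concern posterior quantiles of the variance parameter. They do not establish coverage for intervals that plug in the posterior mode, or for ordinary posterior intervals for regression coefficients.
- When $\sigma_\epsilon$ is fixed and unknown, they concern the variance ratio and not $\sigma_\theta$ itself.
- The averaging over further variance parameters in Section 4.3 cannot simply be dropped.

To see the last point, take two identical grouping factors with flat priors on both variances. The posterior share of the first factor in their sum is uniform, whatever the data. As the sum becomes precisely known, the upper limit for the first variance approaches $1-\gamma$ times the sum. It therefore fails to cover when the second variance is zero.

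# Supporting Information

## A. Unknown residual variance

**Lemma A.** *Let $A$ and $B$ be positive semidefinite $n\times n$ matrices. Suppose that $A+B$ is positive definite and $3\le\operatorname{rank}A<n$. Let $w\sim P_{a,b}=N(0,aA+bB)$, and use the prior $da\,db/b$ on $a,b>0$. Then the posterior is proper for almost every $w$. For $\rho>0$, put*

$$
E=\{w:\Pr(a/b>\rho\mid w)<\gamma\}.
$$

*Then $P_{\rho b,b}(E)\le\gamma$ for every $b>0$. If $B$ is positive definite, the bound improves to $\gamma P_{0,b}(E)$.*

*Proof.* Let $q(w)$ be the squared length of the projection of $w$ on the null space of $A$. Under $P_{a,b}$, the law of $q(w)/b$ does not depend on $(a,b)$. Moreover $q(w)>0$ almost surely, because $B$ is positive definite on that null space.

Put $\Omega=\{w:1\le q(w)\le e\}$, and define

$$
G_t=\int_0^\infty P_{t,b}(\,\cdot\cap\Omega)\frac{db}{b},\qquad
F_t=\int_0^\infty P_{\rho b+t,\,b}(\,\cdot\cap\Omega)\frac{db}{b}.
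$$

For every $x>0$,

$$
\int_0^\infty 1\{1\le bx\le e\}\,\frac{db}{b}=1. \tag{6}
$$

Hence $F_t$ and $G_t$ are probability measures.

Let $T_h$ add an independent $N(0,hA)$ vector. This leaves $q$ unchanged, so $F_tT_h=F_{t+h}$ and $G_tT_h=G_{t+h}$ for all $t\ge0$. The measure $F_0$ has a Lebesgue density. Continuity of translation in $L^1$ therefore gives $F_t\to F_0$ in total variation. The same holds for $G_t$ if $B$ is positive definite.

The measure $G_t$ is the convolution of $G_0$ with $N(0,tA)$, and $\operatorname{rank}A\ge3$. It therefore gives any fixed bounded set probability $O(t^{-3/2})$ as $t\to\infty$. Thus $\bar g_0$ is locally integrable, and so finite almost everywhere.

Let $p_{a,b}$ be the density of $P_{a,b}$. On $\Omega$,

$$
\bar g_0(w)=\iint p_{a,b}(w)\,da\,\frac{db}{b},\qquad
\bar f_0(w)=\iint_{a>\rho b}p_{a,b}(w)\,da\,\frac{db}{b},
$$

and both functions vanish off $\Omega$. Substituting $a=xb$ and integrating over $b$ shows that the posterior density of $x=a/b$ is proportional to

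$$
|xA+B|^{-1/2}\{w^T(xA+B)^{-1}w\}^{-(n-2)/2}.
$$

Consequently, propriety and the event $E$ are both unchanged when $w$ is multiplied by a positive constant. Propriety thus extends from almost all of $\Omega$ to almost every $w$. Also $\{\bar f_0<\gamma\bar g_0\}=E\cap\Omega$, up to a null set.

Finally, take $w_1\sim P_{\rho,1}$. Scale invariance and (6) give

$$
F_0(E\cap\Omega)=\mathbb E\Big[1_E(w_1)\int_0^\infty1\{1\le b\,q(w_1)\le e\}\frac{db}{b}\Big]=P_{\rho,1}(E).
$$

Likewise $G_0(E\cap\Omega)=P_{0,1}(E)$ when $B$ is positive definite. Theorem 2 proves the claims for $b=1$, and scale invariance gives them for all $b$. $\square$

*Proof of Theorem 1 for unknown $\sigma_\epsilon$.* Apply Lemma A with $A=K$, $B=I$, $a=\sigma_\theta^2$, $b=\sigma_\epsilon^2$ and $\rho=\tau$. The prior $da\,db/b$ is the default prior. The case $\tau=0$ is trivial because $U_\gamma>0$. $\square$

## B. Proofs of Theorem 3 and Property 4

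In this section $t=\sigma_\theta^2$, and its prior density is $\pi(t)=p(\sqrt t)/(2\sqrt t)$.

We use an elementary comparison. Suppose that, for some constant $c\ge0$, we have $\pi_1\le c\pi_2$ below $t_0$ and $\pi_1\ge c\pi_2$ above $t_0$. If both posteriors are proper, the posterior probability of $\{t>t_0\}$ is at least as large under $\pi_1$ as under $\pi_2$. This follows by comparing posterior odds.

*Condition 3 implies condition 1.* Condition 3 says that $\pi$ is nondecreasing. If its posterior is improper, the limit is infinite. If it is proper, then $r\ge3$. Comparison with $\pi_2=1$ at each $t_0$ then shows that the limit is at least the default limit. This proves the last assertion of the theorem, and Theorem 1 gives calibration.

*Condition 1 implies condition 2.* This is immediate.

*Condition 2 implies condition 3.* Fix $t_0>0$ and $\varepsilon>0$, and put $z=\Phi^{-1}(1-\gamma)$. Take $r+1$ groups whose means have known sampling variance $d=\varepsilon\sqrt{r/2}$. The posterior depends on the data only through

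$$
Y=r^{-1}\sum_j(\bar y_j-\bar y)^2-d\ \sim\ (t+d)\chi_r^2/r-d.
$$

At $t=t_0$, the variable $Y$ converges in distribution to $N(t_0,\varepsilon^2)$ as $r\to\infty$.

Given $Y=x$, the likelihood is proportional to

$$
\exp\Big\{-\frac r2\,\zeta\Big(\frac{t-x}{x+d}\Big)\Big\},\qquad \zeta(u)=\log(1+u)-\frac{u}{1+u}. \tag{7}
$$

For fixed $x$, this converges to $\exp\{-(t-x)^2/(2\varepsilon^2)\}$.

We next justify dominated convergence. The ratio $\zeta(u)/\log(1+u^2)$ is bounded below by a positive constant on $u>-1$: it is positive and continuous away from zero, with limits $\infty$, $1/2$ and $1/2$ at $-1$, $0$ and $\infty$. Bernoulli's inequality then bounds (7) by $\{1+c(t-x)^2\}^{-b'}$ for any fixed $b'\ge1$ and all large $r$, where $c>0$ depends only on $b'$ and $\varepsilon$. For large $b'$, this bound is integrable against $\pi$.

Hence $R_r(x)=\Pr(t>t_0\mid Y=x)$ converges to the continuous function

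$$
R(x)=\frac{\int_{t_0}^\infty\pi(t)\,\phi\{(t-x)/\varepsilon\}\,dt}{\int_0^\infty\pi(t)\,\phi\{(t-x)/\varepsilon\}\,dt}.
$$

Each $R_r$ is nondecreasing, by the monotone likelihood ratio property.

Suppose that $R(t_0-\varepsilon z)<\gamma$. Then $R(x_1)<\gamma$ for some $x_1>t_0-\varepsilon z$. For large $r$, the upper limit misses $t_0$ whenever $Y\le x_1$. The probability of that event tends to $\Phi\{(x_1-t_0)/\varepsilon\}>\gamma$, which contradicts condition 2. Therefore, for all $t_0,\varepsilon>0$,

$$
\int_0^\infty\pi(t)\,\eta\Big(\frac{t-t_0}{\varepsilon}\Big)dt\ge0,\qquad
\eta(u)=\phi(u+z)\,(1\{u>0\}-\gamma). \tag{8}
$$

The function $\eta$ satisfies $\int\eta=0$ and $c_\eta=\int u\eta(u)\,du>0$.

Let $\chi\ge0$ be smooth with compact support in $(0,\infty)$. Multiply (8) by $\chi(t_0)/\varepsilon^2$ and integrate over $t_0$. This gives

$$
\int_0^\infty\pi(t)\int\frac{\chi(t-\varepsilon u)-\chi(t)}{\varepsilon}\,\eta(u)\,du\,dt\ge0 .
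$$

As $\varepsilon\downarrow0$, the inner integral tends to $-c_\eta\chi'(t)$. For $\varepsilon\le1$, its absolute value is at most

$$
\|\chi'\|_\infty\int_{|u|\ge\operatorname{dist}(t,\operatorname{supp}\chi)}|u\eta(u)|\,du,
$$

which is bounded and decays faster than any power of $t$. Dominated convergence yields $\int\pi\chi'\le0$. The distributional derivative of $\pi$ is thus nonnegative, which is condition 3. $\square$

*Proof of Property 4.* Let $t_0=\sigma_\theta^2>0$ be the true variance, and put $\kappa=\lambda/\sqrt{t_0}$. The prior is $\pi(t)=t^{\alpha/2-1}e^{-\lambda\sqrt t}$. The ratio $\pi(t)/e^{-\kappa t}$ is at most $t_0^{\alpha/2-1}$ below $t_0$ and at least that value above $t_0$. By the comparison above, it suffices to treat the prior $e^{-\kappa t}$.

Take $G_t=N(0,\sigma_\epsilon^2I+tK)$ and $F_t=G_{t_0+t}$. The posterior probability of $\{t>t_0\}$ is then $e^{-\kappa t_0}\bar f_\kappa/\bar g_\kappa$. Apply Theorem 2 with $c=\gamma e^{\kappa t_0}=\gamma e^{\lambda\sigma_\theta}$. $\square$

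## C. Proof of Theorem 5

*Part (a), unknown $\sigma_\epsilon$.* Write the covariance of $w$ as $aA+bB$, with

$$
A=I-K/k_1,\qquad B=K,\qquad a=\sigma_\epsilon^2,\qquad b=\sigma_\theta^2+\sigma_\epsilon^2/k_1 .
$$

The matrix $A$ is singular and has rank at least $n-r\ge3$, and $A+B$ is positive definite. The prior of Lemma A becomes $d\sigma_\epsilon^2\,d\tau/(\tau+1/k_1)$ on $\tau>-1/k_1$. Its posterior for $\tau$ is the distribution in (5). Since $a/b=1/(\tau+1/k_1)$, the event $E$ of the lemma is $\{L_\gamma>\tau\}$.

*Part (a), known $\sigma_\epsilon$.* Set $\sigma_\epsilon=1$ and keep $A=I-K/k_1$. Write $P_b=N(0,A+bK)$. The true value of $b$ is $b_0=\tau+1/k_1$. The kernel

$$
T_h:\quad w\mapsto e^{-h/2}w+N\{0,(1-e^{-h})A\}
$$

maps $P_b$ to $P_{be^{-h}}$.

For $M>b_0$, take $F_t=P_{b_0e^{-t}}$ and $G_t=P_{Me^{-t}}$. With $p_b$ the density of $P_b$,

$$
\bar f_0=\int_0^{b_0}p_b\,\frac{db}{b},\qquad \bar g_0=\int_0^Mp_b\,\frac{db}{b}.
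$$

These integrals converge at zero whenever $w$ has a nonzero component in the leading eigenspace of $K$. The integral also converges at infinity, because $r\ge1$. Theorem 2 gives $P_{b_0}(\bar f_0<\gamma\bar g_0)\le\gamma$. As $M\to\infty$, these events increase to $\{L_\gamma>\tau\}$.

*Part (b).* Set $\sigma_\epsilon=1$ and discard the coordinates in the null space of $K$, which do not affect the posterior. The remaining covariance is $bK-A'$, where $b=\tau+1/k_r$ and $A'=K/k_r-I$ is positive semidefinite. The kernel

$$
w\mapsto e^{h/2}w+N\{0,(e^h-1)A'\}
$$

replaces $b$ by $be^h$. Let $G_t$ be the law with $b=e^t/k_r$, and let $F_t$ be the law with $b=(\tau+1/k_r)e^t$. Since $dt=db/b$, the ratio $\bar f_0/\bar g_0$ is the posterior upper tail probability under the stated prior. Finally $\bar g_0<\infty$ because $r\ge1$, so Theorem 2 applies. $\square$

## D. Proof of Theorem 6

Write a candidate ratio as $\tau(1+s)$, and put $s=h\sqrt{2/\nu}$. Its log-likelihood ratio against the truth is

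$$
\ell(h)=\frac12\sum_j\Big\{\frac{s\omega_j\xi_j}{1+s\omega_j}-\log(1+s\omega_j)\Big\}.
$$

The $\xi_j$ are independent $\chi_1^2$ variables, and $0\le\omega_j\le1$. Lyapunov's theorem gives $W\to N(0,1)$, and Chebyshev's inequality gives $\sum\omega_j^2\xi_j/\nu\to1$ in probability. Taylor expansion therefore yields, uniformly for bounded $h$,

$$
\ell(h)=hW-h^2/2+o_p(1). \tag{9}
$$

The posterior density of $h$ is proportional to $\pi(s)e^{\ell(h)}$. For (3), $\pi(s)=1\{s>-1\}$. For (5), $\pi(s)=1/(1+s\omega_1)$ on $s>-1/\omega_1$. In both cases $\pi(s)\to1$ uniformly for bounded $h$.

It remains to control the tails. Fix $M$ and put $\mathcal A=\{|W|\le M,\ \xi_1\ge1/M\}$. Let $P_s$ denote probability under the candidate ratio, with the statistics $\xi_j$ and $W$ still standardized at $\tau$. Then $\mathbb E(e^{\ell(h)}1_{\mathcal A})=P_s(\mathcal A)$. Under $P_s$ we can write $\xi_j=(1+s\omega_j)V_j$, with independent $V_j\sim\chi_1^2$. We consider $|h|\ge H\ge2M$ in three ranges.

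*Range $0<s\le1$.* Here $W$ has mean $h$ and variance at most 4. Thus $P_s(\mathcal A)\le16/h^2$. Since $\pi\le1$, this range contributes at most $16/H$ to $\int\pi P_s(\mathcal A)\,dh$.

*Range $s<0$.* The same bound on $P_s(\mathcal A)$ holds. Markov's inequality for $\xi_1$ also gives $P_s(\mathcal A)\le M(1+s\omega_1)$. Put $H_0=\sqrt{\nu/2}/\omega_1$, which tends to infinity. Taking the geometric mean of the two bounds with weights $3/4$ and $1/4$,

$$
\pi(s)P_s(\mathcal A)\le 8M^{1/4}|h|^{-3/2}(1-|h|/H_0)^{-3/4}.
$$

The integral over $H<|h|<H_0$ is $O(H^{-1/2}+H_0^{-1/2})$.

*Range $s>1$.* Here

$$
\sqrt{2\nu}\,W=\sum\omega_j(V_j-1)+s\sum\omega_j^2V_j.
$$

For large $\nu$, the event $\mathcal A$ implies that

$$
\sum\omega_j(V_j-1)\le-\frac{\nu\sqrt s}{4}\qquad\text{or}\qquad\sum\omega_j^2V_j\le\frac{\nu}{2\sqrt s}.
$$

The inequality $\Pr\{\sum\omega_j(V_j-1)\le-2\sqrt{\nu x}\}\le e^{-x}$ of Laurent and Massart (2000, Lemma 1) bounds the probability of the first event by $e^{-s\nu/64}$.

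For the second event, concavity of the logarithm gives, for $u\ge0$,

$$
\mathbb E\exp\Big(-\frac u2\sum\omega_j^2V_j\Big)\le(1+u)^{-\nu/2}.
$$

Put $x=1/(2\sqrt s)$ and $u=1/x-1$. Chernoff's bound is then $(xe^{1-x})^{\nu/2}\le(0.83\,s^{-1/4})^{\nu/2}$. Both bounds, integrated over $s>1$ with $dh=\sqrt{\nu/2}\,ds$, tend to zero.

Combining the three ranges,

$$
\lim_{H\to\infty}\limsup_{\nu\to\infty}\ \mathbb E\Big[1_{\mathcal A}\int_{|h|>H}\pi(s)e^{\ell(h)}dh\Big]=0 .
$$

The probability of $\mathcal A$ can be made arbitrarily close to one by increasing $M$. Together with (9), this shows that each posterior for $h$ is within $o_p(1)$ of $N(W,1)$ in total variation. The two quantile expansions follow. $\square$

## E. Proofs of Properties 7 and 8

*Property 7.* The function $v$ is the minimum, over linear unbiased predictors, of functions that are nondecreasing in $\tau$. It is therefore nondecreasing, and Theorem 1 gives the first claim.

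At the true $\tau$, the error $\hat\psi_\tau-\psi$ is normal and uncorrelated with $w$, hence independent of it. For unknown $\sigma_\epsilon$, the variable $S_\tau/\sigma_\epsilon^2\sim\chi_n^2$ is independent of the direction of $w$, and the limits depend only on that direction. In both cases the events $\{\psi\in I_\tau\}$ and $\{L_\gamma^+\le\tau\le U_\gamma\}$ are independent. Their intersection has probability at least $(1-\delta)(1-2\gamma)$, and on it the union covers $\psi$. $\square$

*Property 8.* Let $G_t$ be the law of the data ($w$ or the counts) at parameter $t$, and put $F_t=G_{\tau+t}$.

In (a), $T_h$ adds an independent $N(0,hK)$ vector. Total variation continuity follows from continuity of translation in $L^1$. Finiteness of $\bar g_0$ almost everywhere follows from $r\ge3$, as in Lemma A.

In (b), $T_h$ adds independent Poisson$(hs_i)$ counts, and total variation continuity is immediate. The likelihood is a polynomial in $t$ times $e^{-t\sum s_i}$, so $\bar g_0$ is finite.

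Theorem 2 applies in both cases. $\square$
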